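# Understanding Straight-Through Training from Finite Samples: Exact Recovery Begins When the Basin Holds One Codeword

Claude

*Autonomous unpublished manuscript*

## Abstract

The straight-through estimator (STE) trains a binary network by evaluating a surrogate gradient at the quantized weights and applying it to latent real weights. Consider the standard two-layer teacher–student model with $n$ binary weights and Gaussian inputs. The best known analysis needs $O(n^4)$ samples for the iterates to visit the teacher and $O(n^2)$ samples for their average to identify it, and the second bound has been reported to be tight. We determine the sample size from which STE visits the teacher from every initialization and under every bounded, non-summable step-size schedule. It is $\Theta(n^{5/2}+\sigma^2n^3)$, where $\sigma$ is the level of label noise. We also show that $\widetilde O(n^{11/7})$ samples suffice for the averaged iterate, and $\widetilde O(n^{3/2})$ without noise. The upper bounds adapt the inward-drift argument of Li, Ma and Cui to a basin created by sampling error. The lower bound constructs a schedule under which STE never reaches the teacher, even with noiseless labels.

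## 1 Introduction

Networks with binary weights and activations have piecewise constant losses, so they are usually trained with the STE [3, 5]. The quantized iterates often keep oscillating until the end of training [14]. It is therefore natural to ask whether they ever reach the optimal weights.

The standard test case is a two-layer network with $n$ binary weights, Gaussian inputs and a planted teacher. With infinitely many samples, Long, Yin and Xin [12] proved a recurrence theorem. If the teacher is close enough to a binary vector, then STE visits the optimum infinitely often, from any initialization and under any bounded, non-summable step sizes. Jeong, Xin and Yin [8] gave the first finite-sample version, for a binary teacher $w^*$ and slowly decreasing steps. They showed that $O(n^4)$ samples suffice for recurrence and $O(n^2)$ for recovery by averaging. They also reported experiments indicating that $n^2$ is tight.

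This leaves the true sample complexity open. How many samples does recurrence require? Does noise change the answer? Are $n^2$ samples really needed for averaging?

We answer these questions using an idea of Li, Ma and Cui [10], who studied why quantization-aware training repairs a badly rounded model. In their analysis, a quantized iterate outside a *basin* has a gradient with an inward component. This component decreases a distance function of the latent iterate, which forces entry into the basin in finite time.

We show that sampling error creates such a basin, namely a Hamming ball around $w^*$. Recurrence holds once this ball contains no other codeword, and it fails when the sample is smaller by a constant factor. Our contributions, stated for a fixed second layer, are the following.

- **Recovery.** Recurrence holds once $N\ge C(n^{5/2}+\sigma^2n^3)$. This improves the $O(n^4)$ bound of [8] and covers all the schedules allowed in [12].
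- **Failure.** For $n^{2.1}\le N\le c(n^{5/2}+\sigma^2n^3)$, almost every incorrect initialization has an allowed schedule that never visits $w^*$. The threshold is thus determined up to constants.
- **Averaging.** In the setting of [8], the averaged iterate identifies $w^*$ from $\widetilde O(n^{3/2}+\sigma^{6/7}n^{11/7})$ samples. Hence $n^2$ is not tight.

### 1.1 Related Work

**Theory of straight-through estimators.** Li et al. [9] prove convergence to an error floor under convexity. Bai et al. [1] give examples of non-convergence, and Yin et al. [16] show that the population surrogate gradient is a descent direction. Baldassi [2] gives a mean-field treatment of the online clipped perceptron. Ying [17] proves generalization bounds for activation quantization, without addressing recovery of a teacher.

The closest works are [8] and [12]. The analysis in [8] treats each coordinate separately, using a bound on the gradient error that is the same at every codeword. In [12], recurrence follows from an $\ell_1$ condition on a constant bias. Theorem 2 below extends this kind of condition to a bias that depends on the iterate.

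**Basins and inward drift.** The recovery theorem of [10] assumes a smooth loss and a bounded rounding error, and neither holds here. We keep its mechanism, but replace the squared distance to a manifold by the $\ell_1$ distance to an orthant.

**One-bit compressed sensing and other tools.** Analyses of binary iterative hard thresholding [6, 13] use the fact that the gradient error shrinks near the target. Lemma 1 is an estimate of that type. Our lower bound uses Lindley's queueing recursion [11] and an exponential potential, as in balancing games [15].

## 2 Basin Landscape of the Finite-Sample Gradient

Let $\theta(s)=\mathbf 1\{s\ge0\}$ act entrywise. Fix a known second layer $v\in\mathbb R^m$, normalized so that $\|v\|_2=1$, and a teacher $w^*\in\{\pm n^{-1/2}\}^n$.

**Assumption 1 (Data).** The samples $(Z_a,y_a)$, $a=1,\dots,N$, are i.i.d. and satisfy the following.

- **(Inputs)** The matrix $Z_a\in\mathbb R^{m\times n}$ has independent standard Gaussian entries.
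- **(Labels)** We have $y_a=v^\top\theta(Z_aw^*)+\xi_a$. The noise $\xi_a$ is centered and independent of $Z_a$, and $\|\xi_a\|_{L^p}\le\sigma\sqrt p$ for all $p\ge2$.

With $Q(x)=\operatorname{sign}(x)/\sqrt n$, the iteration studied in [8] is
$$
x^{t+1}=x^t-\eta_t\,g(w^t),\qquad w^t=Q(x^t),\qquad
g(w)=\frac1N\sum_{a=1}^N Z_a^\top\big(v\odot\theta(Z_aw)\big)\big(v^\top\theta(Z_aw)-y_a\big). \tag{1}
$$
We call a schedule *admissible* if it meets the conditions of [12], that is, $0<\eta_t\le\bar\eta<\infty$ and $\sum_t\eta_t=\infty$.

For $S\subseteq[n]$, let $w_S$ be $w^*$ with the signs in $S$ flipped, and define the error set $S_t$ by $w^t=w_{S_t}$. Put
$$
u^t=\sqrt{2\pi n}\,\operatorname{sign}(w^*)\odot x^t,\qquad
F(S)=-\sqrt{2\pi n}\,\operatorname{sign}(w^*)\odot g(w_S).
$$
By [12, Lemma 2], $\mathbb Eg(w)=(w-w^*)/(2\sqrt{2\pi})$ for unit vectors $w$. Thus $F(S)=\mathbf 1_S+e(S)$ with $\mathbb Ee(S)=0$, and (1) becomes
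$$
u^{t+1}=u^t+\eta_t\big(\mathbf 1_{S_t}+e(S_t)\big),\qquad
\{i:u_i^t<0\}\subseteq S_t\subseteq\{i:u_i^t\le0\}. \tag{2}
$$
The law of $F$ does not depend on $w^*$, so in the proofs we take $w^*=\mathbf 1/\sqrt n$.

Write $\epsilon=\sqrt{n/N}$, $\kappa_0=\sigma\|v\|_1$ and $\kappa=\|v\|_1^2+\kappa_0\ge1$. For a sufficiently large universal constant $C_0$, define
$$
R=R_0+R_1,\qquad R_0=C_0\,\kappa_0\sqrt{n^3/N},\qquad R_1=C_0\big(\kappa^2n^{5/2}/N\big)^{2/3}. \tag{3}
$$

**Proposition 1 (Basin geometry).** *Under Assumption 1 with $N\ge n$, the following hold simultaneously for all $S$ with probability $1-O(n^{-3})$.*

- **(Center)** $\|e(\emptyset)\|_1\le R_0/2$.
- **(Wall)** $\|e(S)-e(\emptyset)\|_1\le(|S|+R_1)/2$.
- **(Coordinates)** *If $N\ge n\log n$, then* $\|e(S)\|_\infty\le C_0\kappa\epsilon\sqrt{\log n}\,\big(1+|S|^{3/4}n^{-1/4}\big)$.

The *basin* is $\mathcal T=\{w_S:|S|\le2R\}$. The inward part of the update (2) has $\ell_1$ norm $|S|$. By the first two properties, the error has $\ell_1$ norm at most $(|S|+R)/2$, so the inward part dominates outside $\mathcal T$. The third property says that individual coordinates are perturbed less near the teacher than far from it. Appendix A contains the proof.

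## 3 Straight-Through Training under the Basin Landscape

We first show how STE fails when the basin is wide, and then prove recovery. Write
$$
\Lambda_T=\sum_{t<T}\eta_t,\qquad \bar d_T=\frac1{\Lambda_T}\sum_{t<T}\eta_t|S_t|
$$
for the training time and the mean number of wrong weights. Proofs are in Appendix B.

### 3.1 Failure below the Threshold

**Theorem 1 (Failure of recurrence).** *Fix $m$ and $v$. There is $c>0$ with the following property. Let the noise be $\mathcal N(0,\sigma^2)$, where $\sigma\in[0,1]$ may depend on $n$, and let*
$$
n^{2.1}\le N\le c\,(n^{5/2}+\sigma^2n^3).
$$
*With probability $1-o(1)$, for Lebesgue-almost every $x^0$ with $Q(x^0)\ne w^*$, there is an admissible schedule under which $w^t\neq w^*$ for all $t$.*

To see why, suppose that a single weight is wrong. A unit step raises its latent coordinate by about $1$. It moves each other coordinate by an amount of order
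$$
\beta=\sqrt{\tfrac nN\,(\sigma^2+n^{-1/2})}.
$$
These small moves have a common component that does not depend on which weight is wrong. It comes from the label noise and from the samples near the teacher's decision boundary, and it pushes $\Omega(n)$ coordinates toward the wrong sign. The total outward push exceeds the correction when $n\beta$ is large, which is the upper condition on $N$.

With label noise, the mean error has a lower bound valid for every schedule.

**Proposition 2 (Error floor).** *Fix $m$, $v$ and Gaussian noise of level $\sigma>0$. There are $c,C>0$ such that, if $N\ge Cn$, then with probability $1-o(1)$ every initialization and every admissible schedule satisfy* $\liminf_T\bar d_T\ge c\sqrt{n^3/N}$.

### 3.2 STE Recovers above the Threshold

Let $\Phi(u)=\sum_i(\bar\eta-u_i)_+$ be the $\ell_1$ distance from $u$ to $[\bar\eta,\infty)^n$.

**Theorem 2 (Entry into the basin).** *On the event of Proposition 1, every initialization and every admissible schedule satisfy*
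$$
\bar d_T\le R+\frac{2\Phi(u^0)}{\Lambda_T}\qquad\text{for all }T\ge1. \tag{4}
$$
*The first time $T$ with $w^T\in\mathcal T$ satisfies $\Lambda_T\le4\Phi(u^0)/\max\{1,2R\}$.*

In the setting of Proposition 2, the long-run mean number of wrong weights is therefore $\Theta(\sqrt{n^3/N})$. Exact recovery follows in two regimes.

**Corollary 1 (Recurrence).** *Let $N\ge C(\kappa^2n^{5/2}+\kappa_0^2n^3)$, with $C$ a large universal constant. With probability $1-O(n^{-3})$, every initialization and every admissible schedule give $w^t=w^*$ infinitely often. The first visit occurs within training time $4\Phi(u^0)$. If $\sigma=0$, the iterates then stay at $w^*$.*

The corresponding requirement in [8] is $N\gtrsim\kappa^2n^4$.

Call a data set *recurrent* if every initialization and admissible schedule visit $w^*$ infinitely often. Let $N_\star$ be the least number such that, for all $N\ge N_\star$, the data are recurrent with probability at least $1/2$. For fixed $m,v$ and Gaussian noise with $\sigma\le1$, Theorem 1 and Corollary 1 give
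$$
N_\star=\Theta\big(n^{5/2}+\sigma^2n^3\big).
$$

The second regime allows a basin with many codewords. It is enough that each weight is correct most of the time.

**Corollary 2 (Recovery by averaging).** *For a large universal constant $C$, let*
$$
N\ge C\Big(\kappa^2n^{3/2}(\log n)^{1/2}+\kappa^{8/7}\kappa_0^{6/7}n^{11/7}(\log n)^{4/7}\Big).
$$
*With probability $1-O(n^{-3})$, for every initialization and every nonincreasing admissible schedule with $\eta_{t+1}/\eta_t\to1$,*
$$
Q\Big(\frac1T\sum_{t=1}^Tw^t\Big)=w^*\qquad\text{for all sufficiently large }T.
$$

These are exactly the schedules of [8], where the requirement is $N\gtrsim\kappa^2n^2$.

## 4 Discussion

The threshold $N_\star$ measures the cost of a guarantee that needs no tuning. It is not an information-theoretic limit. For example, start at a fixed codeword $x^0=w^0$ and take $\eta_0=2\sqrt{2\pi}$. Then $u^1=\sqrt{2\pi}(\mathbf 1+2e(S_0))$, which is positive with $O(\kappa^2n\log n)$ samples by Lemma 1. In general, however, the mean STE update stops pushing a coordinate once its sign is correct. Many coordinates can then remain near zero, where correcting one weight flips others.

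**Limitations.** The schedule in Theorem 1 depends on the data and is not monotone. For constant steps below the threshold, we do not decide whether occasional visits to $w^*$ occur, although Proposition 2 still applies. Theorem 1 does not cover $N<n^{2.1}$, which does not affect $N_\star$. We do not claim that the exponents in Corollary 2 are optimal. All results concern full-batch updates and Gaussian inputs.

## A Verification of Proposition 1

We use Bernstein's inequality [4, Theorem 2.10] in the following form. Suppose $Y_1,\dots,Y_N$ are i.i.d. and $\mathbb E|Y_1|^p\le\nu(Bp)^p$ for all integers $p\ge2$. Then, with probability at least $1-2\exp(-t)$,
$$
\Big|\frac1N\sum_aY_a-\mathbb EY_1\Big|\le CB\Big(\sqrt{\nu t/N}+t/N\Big). \tag{5}
$$

**Lemma 1.** *Fix a unit vector $\omega$, a set $S$ of size $k$, and $t>0$. Each of the following holds with probability at least $1-2\exp(-t)$:*
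$$
|\langle\omega,e(\emptyset)\rangle|\le C\kappa_0\sqrt n\Big(\sqrt{t/N}+t/N\Big),
$$
$$
|\langle\omega,e(S)-e(\emptyset)\rangle|\le C\kappa\sqrt n\Big((k/n)^{1/4}\sqrt{t/N}+t/N\Big).
$$

*Proof.* Consider one sample, with rows $z_l$ and noise $\xi$, and let $Y(w)$ be its summand in $\langle\omega,g(w)\rangle$. Since $|Y(w^*)|\le|\xi|\sum_l|v_l||z_l^\top\omega|$, we have $\|Y(w^*)\|_{L^p}\le C\kappa_0p$. The first bound follows from (5).

Let $D_l=|\theta(z_l^\top w_S)-\theta(z_l^\top w^*)|$, so that $\mathbb ED_l=\frac2\pi\arcsin\sqrt{k/n}\le\sqrt{k/n}$. Then
$$
|Y(w_S)-Y(w^*)|\le\sum_{l,l'}|v_lv_{l'}|\,|z_l^\top\omega|\,D_{l'}+|\xi|\sum_l|v_l|\,|z_l^\top\omega|\,D_l .
$$
Let $\Pi$ project onto a plane containing $w_S$ and $w^*$. The variable $D_{l'}$ depends only on the direction of $\Pi z_{l'}$. It is therefore independent of $\|\Pi z_l\|+|z_l^\top(I-\Pi)\omega|$, which dominates $|z_l^\top\omega|$. This holds also when $l=l'$.

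Minkowski's inequality now gives $\mathbb E|Y(w_S)-Y(w^*)|^p\le\sqrt{k/n}\,(C\kappa p)^p$, and (5) yields the second bound. ∎

*Proof of Proposition 1.* Apply Lemma 1 with $t=3n$ to all $S$ and all $\omega\in\{\pm n^{-1/2}\}^n$. Except with exponentially small probability,
$$
\|e(\emptyset)\|_1\le Cn\kappa_0\epsilon,\qquad
\|e(S)-e(\emptyset)\|_1\le Cn\kappa\big(\epsilon(k/n)^{1/4}+\epsilon^2\big)\le\frac k2+C'n(\kappa\epsilon)^{4/3}.
$$
The last step uses Young's inequality and $\epsilon\le1\le\kappa$. Since $R_0=C_0n\kappa_0\epsilon$ and $R_1=C_0n(\kappa\epsilon)^{4/3}$, the first two properties follow.

For the third, let $\omega$ range over the coordinate vectors and take $t=5\max\{k,1\}\log n$. There are at most $n^k$ sets of size $k$, so the total failure probability is $O(n^{-3})$. For $k\ge1$ and $N\ge n\log n$, we have $t/N\le5\sqrt{k/n}$. The term $t/N$ is then absorbed by the other term, which gives the stated bound. ∎

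## B Proofs in Section 3

### B.1 Proof of Theorem 1

In this subsection, constants may depend on $m$ and $v$, and $n$ is large. Put
$$
K_{ij}=e_i(\{j\}),\qquad \beta^2=\tfrac nN(\sigma^2+n^{-1/2}),\qquad L=\lceil n^{1/25}\rceil .
$$
The hypothesis on $N$ gives $n\beta\ge c^{-1/2}$ and $\beta\le2n^{-0.55}$. Given a sequence of distinct indices, call a nonempty suffix $I$ of it *bad for $i$* if $\sum_{j\in I}K_{ij}>-2\beta|I|$.

The first lemma contains all the probabilistic input.

**Lemma 2 (Common outward push).** *There are constants $c_1\in(0,1)$ and $C_1\ge1$, independent of $c$, such that the following holds if $n\beta\ge4$. With probability $1-o(1)$, there is a set $U\subseteq[n]$ with $|U|\ge c_1n$ and these properties.*

*(a) For all $S,i,j$, we have $\|e(S)\|_\infty\le\gamma:=C_1n^{-1/20}$ and $|K_{ij}|\le\bar\beta:=C_1\beta\sqrt{\log n}$.*

*(b) For every $i\in U$, we have $\sum_{j\in U}\exp(K_{ij}/\beta)\le10^{-3}|U|$.*

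*(c) Take any sequence of at most $L$ distinct indices. Among the $i\in U$ outside the sequence, at most $|U|/100$ have a bad suffix, and at most $\log^3n$ have a bad suffix of length at least $L/\log n$.*

*Proof.* Part (a) follows from Lemma 1 and a union bound, with $t=3n$ and $t=5\log n$ respectively.

Stack the inputs into $G\in\mathbb R^{Nm\times n}$, with columns $G_i$. Then $F_i(S)=\langle G_i,\rho(S)\rangle$, where the $a$-th block of $\rho(S)$ is $-\sqrt{2\pi n}/N$ times
$$
r_a(S)=\big(v\odot\theta(Z_aw_S)\big)\big(v^\top\theta(Z_aw_S)-y_a\big).
$$
Let $\mathcal F_J$ be generated by the noise, by $Gw^*$, and by the columns $G_j$ with $j\in J$. Since $Gw_{\{j\}}=Gw^*-2G_j/\sqrt n$, the vector $\rho_j=\rho(\{j\})$ is $\mathcal F_{\{j\}}$-measurable. By symmetry, $\bar\rho=\mathbb E[\rho_j\mid\mathcal F_\emptyset]$ does not depend on $j$. Put $\rho_j'=\rho_j-\bar\rho$.

**Step 1: Gram estimates.** We claim that, with probability $1-o(1)$, for all $j\ne j'$,
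$$
C^{-1}\beta\le\|\bar\rho\|\le C\beta,\qquad\|\rho_j'\|\le C\beta,\qquad
|\langle\bar\rho,\rho_j'\rangle|,\ |\langle\rho'_j,\rho'_{j'}\rangle|\le\beta^2n^{-1/2}. \tag{6}
$$
We first compute expectations. For one sample, write $r=r_a(\{j\})$, $s_l=z_l^\top w^*$ and $p_l=\mathbb P(z_l^\top w_{\{j\}}\ge0\mid s_l)$. Then
$$
\mathbb E\|r\|^2\le\sigma^2+n^{-1/2},\qquad
\mathbb E[r_l\mid s_l,\xi]=v_l^2p_l\mathbf 1\{s_l<0\}-\xi v_lp_l .
$$
Moreover, $\mathbb Ep_l=1/2$, and $p_l\ge1/4$ when $-n^{-1/2}\le s_l<0$. Jensen's inequality gives $\mathbb E\|\bar\rho\|^2\asymp\beta^2$ and $\mathbb E\|\rho'_j\|^2\le C\beta^2$. Also $\mathbb E\langle\bar\rho,\rho'_j\rangle=0$.

Given $\mathcal F_\emptyset$, the entries of $G_j$ and $G_{j'}$ form independent Gaussian pairs with correlation $-1/(n-1)$. By Gebelein's inequality [7], which extends to vectors by Hermite expansion, a function of $G_j$ and a function of $G_{j'}$ have conditional correlation at most $1/(n-1)$ in absolute value. Hence $|\mathbb E\langle\rho'_j,\rho'_{j'}\rangle|\le C\beta^2/n$.

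Each squared norm or inner product in (6) is $2\pi n/N$ times an average of i.i.d. terms bounded by $C(1+\xi_a^2)$. By (5), all deviations from the means are at most $C\frac nN\sqrt{\log n/N}$. This is $o(\beta^2n^{-1/2})$ because $N\ge n^{2.1}$, proving (6).

Write $\rho_j=\alpha_j\bar\rho+\tilde\rho_j$ with $\tilde\rho_j\perp\bar\rho$. For $|J|\le L$, the estimates in (6) with indices in $J$ define an event $\mathcal G_J\in\mathcal F_J$. On this event $\alpha_j=1+o(1)$ for $j\in J$, and Gershgorin's theorem gives
$$
\Big\|\sum_{j\in J}\lambda_j\tilde\rho_j\Big\|\le\Big\|\sum_{j\in J}\lambda_j\rho'_j\Big\|\le C\beta\|\lambda\|_2\qquad\text{for all }\lambda. \tag{7}
$$

**Step 2: Decoupling.** Let $\zeta\in\mathbb R^{Nm}$ be an independent standard Gaussian vector. Put $n_J=n-|J|$ and
$$
\mu_J=\frac1{n_J}\sum_{i\notin J}G_i,\qquad G_i^J=G_i-\mu_J+\zeta/\sqrt{n_J}\quad(i\notin J).
$$
The $\sigma$-field $\mathcal F_J$ involves the columns outside $J$ only through $\mu_J$. So the $G_i^J$ are i.i.d. standard Gaussian vectors, independent of $\mathcal F_J$.

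Let $\rho\in\{\bar\rho,\rho_1,\dots,\rho_n\}$. Then $\mathbb EG^\top\rho$ is a probability vector. For $\rho_j$ it equals $\mathbf 1_{\{j\}}$. For $\bar\rho$ its entries are equal, and they sum to $\sqrt n\,\mathbb E\langle Gw^*,\rho_j\rangle=1$.

Let $\omega$ be $w^*$ or a coordinate vector. By (5), with probability $1-o(1)$, all the variables $\langle G\omega,\rho\rangle$ are within $C\sqrt{n\log n/N}\le C\beta n^{1/4}\sqrt{\log n}$ of their means. Since $n_J\mu_J=\sqrt n\,Gw^*-\sum_{j\in J}G_j$, we obtain, for all $|J|\le L$,
$$
n_J|\langle\mu_J,\rho\rangle|\le1+C(\sqrt n+L)\beta n^{1/4}\sqrt{\log n}.
$$
Also $|\langle\zeta,\rho\rangle|\le C\beta\sqrt{\log n}$ for all these $\rho$, with probability $1-o(1)$. As $n\beta\ge4$,
$$
|\langle G_i-G_i^J,\rho\rangle|\le\beta\qquad\text{for all }|J|\le L\text{ and }i\notin J. \tag{8}
$$

For a large constant $A\ge8$, define
$$
U=\{i:\langle G_i,\bar\rho\rangle\le-A\beta\},\qquad b_i^J=\langle G_i^J,\bar\rho\rangle,\qquad X_{ij}^J=\langle G_i^J,\tilde\rho_j\rangle .
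$$
For $i\ne j$ we have $K_{ij}=\langle G_i,\rho_j\rangle$. So on (6) and (8), all $i\in U\setminus J$ and $j\in J$ satisfy
$$
b_i^J\le-(A-1)\beta,\qquad K_{ij}\le\alpha_jb_i^J+X_{ij}^J+\beta\le-\tfrac A2\beta+X_{ij}^J. \tag{9}
$$
From now on, probabilities involving $b^J$ and $X^J$ are conditional on $\mathcal F_J$ and are evaluated on $\mathcal G_J$. The constants $C,c'$ do not depend on $A$.

**Step 3: The size of $U$, and part (c).** Let $p$ be the probability that an $\mathcal N(0,\|\bar\rho\|^2)$ variable is at most $-(A+1)\beta$. By (6), $p\ge2c_1$ for some $c_1=c_1(A)>0$. Applying (8) with $J=\emptyset$ and Chernoff's bound gives $|U|\ge np/2$ with probability $1-o(1)$.

Fix a sequence with index set $J$. Gaussian tail estimates give $\mathbb P(b_i^J\le-(A-1)\beta)\le\exp(CA)\,p$. By (9), a suffix $I$ can be bad for $i\in U\setminus J$ only if
$$
\sum_{j\in I}X_{ij}^J>\tfrac A4\beta|I|. \tag{10}
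$$
By (7), this has probability at most $\exp(-c'A^2|I|)$. The vector $(X^J_{ij})_{j\in J}$ is independent of $b_i^J$ by orthogonality. Thus, for large $A$, the event that $b_i^J\le-(A-1)\beta$ and some suffix satisfies (10) has probability at most
$$
2\exp(CA-c'A^2)\,p\le p/400 .
$$
These events are independent over $i$. More than $np/200$ of them occur with probability $\exp(-\Omega(n))$.

For each $i$, some suffix of length at least $L/\log n$ satisfies (10) with probability at most $L\exp(-L/\log n)$. This happens for more than $\log^3n$ indices with probability at most
$$
\big(nL\exp(-L/\log n)\big)^{\log^3n}\le\exp\big(-\tfrac12L\log^2n\big).
$$
A union bound over the at most $Ln^L$ sequences proves (c).

**Step 4: Part (b).** Fix $i$, and partition $[n]\setminus\{i\}$ into at most $2n/L$ deterministic sets $J$ of size at most $L$. Each set $U\cap J$ is $\mathcal F_J$-measurable. Let $\psi(s)=\exp(\min\{s,\log^{3/4}n\})$.

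By (7), the sum $\sum_{j\in U\cap J}\psi(X_{ij}^J/\beta)$ has mean at most $C|U\cap J|$ and is an $n^{o(1)}\sqrt L$-Lipschitz function of $G_i^J$. By Gaussian concentration, it exceeds its mean by $L^{3/4}$ with probability at most $\exp(-L^{1/3})$. We take a union bound over $i$ and $J$.

For $i\in U$ and $j\in J$, part (a) and (9) give $\exp(K_{ij}/\beta)\le\exp(-A/2)\,\psi(X^J_{ij}/\beta)$. Including the term $j=i$, we get
$$
\sum_{j\in U}\exp(K_{ij}/\beta)\le\exp(-A/2)\big(C|U|+2nL^{-1/4}\big)+\exp(\bar\beta/\beta)\le10^{-3}|U|
$$
when $A$, and then $n$, are large. ∎

The rest of the proof is deterministic. Fix data as in Lemma 2 and take $c=(c_1/12)^2$, so that $3/\beta\le|U|/4$.

Call $u$ *generic* if every vector $u'$ obtained by adding to $u$ a rational combination of the $F(S)$ has two properties. No coordinate of $u'$ vanishes, and for each $S$ the ratios $u_i'/F_i(S)$, $i\in S$, are distinct. The denominators are at least $1-\gamma$. Almost every $u$ is generic, and genericity is preserved by rational steps and by positive rational scaling. All steps below are rational.

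**Lemma 3 (Reduction to one wrong weight).** *Let $u$ be generic, with $d=\max_i(-u_i)>0$, and let $0<\delta\le1$. There are finitely many steps of size at most $\delta$, along which the error set is never empty, that lead to a state $u'$ with exactly one negative coordinate. This coordinate is at least $-\delta$, and for all $i$,*
$$
u_i-2\gamma d-\delta\le u_i'\le(u_i)_++2\gamma d+\delta .
$$

*Proof.* Choose a rational $\lambda\in(0,\delta/2]$. Consider $\lceil2d/\lambda\rceil$ steps of size $\lambda$, followed by steps of sizes $\lambda/2,\lambda/4,\dots$. Their total length is at most $2d+2\lambda$. Negative coordinates rise at a rate in $[1-\gamma,1+\gamma]$, and positive coordinates move at rate at most $\gamma\le1/10$. So after the constant phase, all coordinates are at least $-\gamma\lambda$.

By induction, before a step of size $\lambda'$ in the halving phase, all coordinates are at least $-2\gamma\lambda'$. A negative coordinate then rises to at least $(1-3\gamma)\lambda'$. It later loses at most $\gamma\lambda'$, so it never becomes negative again. The error sets in this phase are therefore disjoint, and one of them is empty.

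Consider the first step, in either phase, that would empty the error set. During this step the positive coordinates stay positive, and the negative ones cross zero at distinct times. Shorten the step so that it ends just before the last crossing, and stop.

The remaining negative coordinate is at least $-(1+\gamma)\lambda\ge-\delta$. Finally,
$$
u_i-\gamma(2d+2\lambda)\le u_i'\le\max\{u_i,(1+\gamma)\lambda\}+\gamma(2d+2\lambda),
$$
which implies the stated bounds. ∎

Set $h=1/\lceil n^{1/22}\rceil$ and $\delta=2^{-n}h\gamma\bar\beta$. For large $n$,
$$
3\gamma\bar\beta\le h\beta,\qquad hL\bar\beta=o(\beta),\qquad L\bar\beta=o(1).
$$
A generic state is *ready* if it has exactly one negative coordinate $j$, called the *pivot*, and $u_j\ge-\delta$.

A *cycle* of length $\eta\in[2^{-n}h,1]$ starts at a ready state and takes the step $\tilde u=u+\eta F(\{j\})$. It *survives* if $\tilde u$ has a negative coordinate. In that case we complete it by applying Lemma 3, with $d\le\bar\beta\eta$. The resulting ready state $u'$ satisfies
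$$
\tilde u_i-h\beta\eta\le u_i'\le(\tilde u_i)_++h\beta\eta\qquad\text{for all }i. \tag{11}
$$
In particular,
$$
\eta/2\le u_j'\le2\eta,\qquad|u_i'-u_i|\le2\bar\beta\eta\quad(i\ne j). \tag{12}
$$

Lemma 3 gives no control over the next pivot. The following procedure supplies that control.

**Lemma 4 (Scanning for a pivot).** *Let $u$ be ready. Let $D\subseteq U$ satisfy $|D|\ge|U|/4$ and $u_i\le h\beta$ for all $i\in D$. Perform cycles in blocks of $L$, using length $h_k=2^{-k}h$ in block $k=0,1,\dots$, and stop as soon as the pivot lies in $D$. Then every cycle survives, all pivots are distinct, and the procedure stops after fewer than $n$ cycles.*

*Proof.* By (12), a pivot used in block $k$ is raised to at least $h_k/2$. The later cycles lower it by at most $4L\bar\beta h_k<h_k/2$. So pivots do not repeat as long as the cycles survive, and it suffices to prove survival.

Suppose all cycles before the current one survived and the procedure has not stopped. No element of $D$ has been a pivot. Fix $i\in D$, let $f_t$ be the value of $\tilde u_i$ in cycle $t$, and put $f_0=0$. If cycle $t$ lies in block $k$ and has pivot $j_t$, then
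$$
f_t\le(f_{t-1})_++h_k(\beta+K_{ij_t}).
$$
For $t=1$ this follows from $u_i\le h\beta$. For $t>1$ it follows from (11) and $2h\le1$.

Let $H_k$ be the positive part of $f$ at the end of block $k-1$, with $H_0=0$. Write $\Sigma(I)=\sum_{j\in I}(\beta+K_{ij})$. If $J$ is the sequence of pivots in block $k$ up to and including cycle $t$, unrolling the recursion gives
$$
f_t\le\max\Big\{H_k+h_k\Sigma(J),\ \max_{I\text{ nonempty suffix of }J}h_k\Sigma(I)\Big\}. \tag{13}
$$
Always $\Sigma(I)\le2\bar\beta|I|$. If $I$ is not bad for $i$, then $\Sigma(I)\le-\beta|I|$.

Discard every $i$ that has a bad suffix of length at least $L/\log n$ in some completed block. By Lemma 2(c), this removes at most $(n/L)\log^3n=o(n)$ indices. For the others, $H_k\le\beta Lh_k$ by induction. Indeed, (13) gives
$$
H_{k+1}\le2\bar\beta h_kL/\log n\le\beta Lh_{k+1}.
$$

Now let $t$ be the current cycle, lying in block $k$. Also discard every $i$ with a bad suffix in block $k-1$ or in the current sequence $J$. This removes at most $|U|/50$ more indices, so some $i\in D$ remains. For this $i$, (13) gives first $H_k=0$ and then $f_t<0$. The current cycle survives. ∎

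*Proof of Theorem 1.* Let $u^0$ be generic with a negative coordinate. Multiplying $u^0$ and all steps by a positive rational does not change the error sets. We may therefore assume $\|u^0\|_\infty\le h\beta/2$. Lemma 3 then leads to a ready state with all coordinates at most $h\beta$.

We continue in rounds $r=0,1,\dots$. Each round is a scan as in Lemma 4, followed by one cycle of length $1$, whose pivot we call $j_r$. For $i\in U$, define
$$
q_i^0=0,\qquad q_i^{r+1}=(q_i^r+K_{ij_r}+2\beta)_+ .
$$
We show by induction that every round can be completed while maintaining
$$
\sum_{i\in U}\exp(q_i^r/\beta)\le2|U|,\qquad\#\{i\in U:q_i^r>0\}\le|U|/4. \tag{14}
$$
Both conditions hold for $r=0$. Assume that the rounds before $r$ are complete and that (14) holds.

**Step 1: Half of $U$ is near zero.** For $i\in U$, let $a_i^s=(u_i-h\beta)_+$ at the start of round $s$, so that $a_i^0=0$. The cycle lengths in a scan sum to at most $2hL$. By (12), the scan cycles in which $i$ is not the pivot move $u_i$ by at most $4hL\bar\beta\le\beta/2$ in total. Hence (11) gives
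$$
a_i^{s+1}\le(\hat a+\beta+K_{ij_s})_+ .
$$
Here $\hat a=2\eta$ if $i$ is the pivot of a cycle of length $\eta$ in round $s$, which happens at most once. Otherwise $\hat a=a_i^s$.

Compare this with the recursion for $q_i$. If $i$ was never the pivot of a cycle before round $r$, then $a_i^r\le q_i^r$. If its last such cycle had length $\eta$ and occurred in round $s<r$, then
$$
a_i^r\le q_i^r+\big(2\eta-\beta(r-s)\big)_+ .
$$

The cycle lengths in any round come from one fixed list, consisting of $1$ and of $L$ copies of each $h_k$. An entry $\eta$ of this list makes the last term positive for at most $2\eta/\beta$ values of $s$. The number of indices with a positive last term is thus at most
$$
2(1+2hL)/\beta\le3/\beta\le|U|/4 .
$$
Together with (14), this shows that at least half of $U$ has $u_i\le h\beta$ at the start of round $r$.

**Step 2: Choice of the pivot.** Put
$$
W_j=\sum_{i\in U}\exp\big((q_i^r+K_{ij}+2\beta)/\beta\big).
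$$
By Lemma 2(b) and (14), $\sum_{j\in U}W_j\le2\exp(2)\,10^{-3}|U|^2\le|U|^2/16$. So at most $|U|/4$ indices $j\in U$ have $W_j>|U|/4$, and the set
$$
D=\{j\in U:u_j\le h\beta,\ W_j\le|U|/4\}
$$
has size at least $|U|/4$. Lemma 4 produces a pivot $j_r\in D$.

We have $\sum_i\exp(q_i^{r+1}/\beta)\le|U|+W_{j_r}$, and at most $W_{j_r}$ of the $q_i^{r+1}$ are positive. This gives (14) for $r+1$.

**Step 3: The unit cycle survives.** After the scan, every $i\in D\setminus\{j_r\}$ has $u_i\le\beta$. By Lemma 2(c) for the one-term sequence $(j_r)$, one of these indices has $K_{ij_r}\le-2\beta$. That coordinate becomes negative, so round $r$ can be completed.

Every round has finitely many steps, each of size at most $1$, and one of them has size exactly $1$. The schedule is therefore admissible, also after undoing the initial scaling. The error set is never empty. ∎

### B.2 Proof of Proposition 2

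We use the definitions of $\rho(\emptyset)$, $\zeta$ and $G_i^\emptyset$ from Lemma 2, which place no condition on $N$. The vector $\rho=\rho(\emptyset)$ is $\mathcal F_\emptyset$-measurable. By the law of large numbers, $\|\rho\|^2=(1+o(1))\pi\sigma^2\epsilon^2$ with probability $1-o(1)$. By Lemma 1, also with probability $1-o(1)$,
$$
e_i(\emptyset)-\langle G_i^\emptyset,\rho\rangle=n^{-1/2}\big(\langle w^*,e(\emptyset)\rangle-\langle\zeta,\rho\rangle\big)=o(\epsilon).
$$
The variables $\langle G_i^\emptyset,\rho\rangle$ are conditionally i.i.d. $\mathcal N(0,\|\rho\|^2)$. Hence, with probability $1-o(1)$, at least $n/10$ indices satisfy $e_i(\emptyset)\le-\sigma\epsilon$. We take $C$ large enough that $\sigma\epsilon\le1$.

Fix such an index $i$ and put
$$
\Delta_t=\mathbf 1\{i\in S_t\}-\sigma\epsilon+|e_i(S_t)-e_i(\emptyset)|.
$$
Let $T'$ be the last time $t\le T$ with $i\notin S_t$, or $0$ if there is none. By (2),
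$$
\sum_{t<T'}\eta_t\Delta_t\ge u_i^{T'}-u_i^0\ge-|u_i^0|.
$$
Also $\Delta_{T'}\ge-1$, and $\Delta_t\ge0$ for $T'<t<T$. Thus $\sum_{t<T}\eta_t\Delta_t\ge-|u_i^0|-\bar\eta$.

Summing over these indices and using the wall property gives
$$
\tfrac32\liminf_T\bar d_T\ge\frac{\sigma\epsilon n}{10}-\frac{R_1}2 .
$$
For $N\ge Cn$ with $C$ large, $R_1=C_0n(\kappa\epsilon)^{4/3}\le\sigma\epsilon n/10$. Since $\epsilon n=\sqrt{n^3/N}$, the claim follows. ∎

### B.3 Proof of Theorem 2

Let $b\ge\eta_t$. Coordinates in $S_t$ are nonpositive, and the positive part is $1$-Lipschitz. So (2) gives
$$
(b-u_i^{t+1})_+\le(b-u_i^t)_+-\eta_t\mathbf 1\{i\in S_t\}+\eta_t|e_i(S_t)|. \tag{15}
$$
Take $b=\bar\eta$, sum over $i$, and use $\|e(S)\|_1\le(|S|+R)/2$. This yields the inward drift
$$
\Phi(u^{t+1})\le\Phi(u^t)-\tfrac12\eta_t\big(|S_t|-R\big).
$$
Summing over $t<T$ and using $\Phi\ge0$ proves (4).

Outside $\mathcal T$ we have $|S_t|-R\ge|S_t|/2\ge\max\{1,2R\}/2$. Before the first entry, each step therefore decreases $\Phi$ by at least $\eta_t\max\{1,2R\}/4$. This gives the bound on the entry time. ∎

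### B.4 Proofs of Corollaries 1 and 2

*Proof of Corollary 1.* By (3), the hypothesis gives $R\le1/4$, so $\mathcal T=\{w^*\}$. Theorem 2 bounds the time of the first visit. It holds for every initialization, so applying it to each tail of the schedule gives infinitely many visits. If $\sigma=0$, then $g(w^*)=0$ and the iteration stops moving. ∎

*Proof of Corollary 2.* We have $k^{3/4}\le R^{3/4}(1+k/R)$ for all $k\ge0$, and
$$
R^{3/4}n^{-1/4}\le C\sqrt n\,\big((\kappa_0\epsilon)^{3/4}+\kappa\epsilon\big).
$$
The hypothesis makes each of
$$
\kappa\epsilon\sqrt{\log n},\qquad \kappa^2\epsilon^2\sqrt{n\log n},\qquad \kappa\kappa_0^{3/4}\epsilon^{7/4}\sqrt{n\log n}
$$
smaller than any prescribed constant. The coordinate property of Proposition 1 therefore gives
$$
\|e(S)\|_\infty\le\tfrac18\big(1+|S|/R\big)\qquad\text{for all }S.
$$

Define
$$
\phi_i^t=(\eta_t-u_i^t)_+,\qquad\Psi_i^t=\phi_i^t+\frac1{4R}\sum_j\phi_j^t .
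$$
Apply (15) with $b=\eta_t$ and use $\eta_{t+1}\le\eta_t$. The terms involving $|S_t|$ cancel:
$$
\Psi_i^{t+1}-\Psi_i^t\le\eta_t\Big(-\mathbf 1\{i\in S_t\}+\frac18+\frac{|S_t|}{8R}-\frac{|S_t|-R}{8R}\Big)=\eta_t\Big(\frac14-\mathbf 1\{i\in S_t\}\Big). \tag{16}
$$

We next show that $\Psi^t=\max_i\Psi_i^t$ is $O(\eta_t)$. If $\max_i\phi_i^t\ge2\eta_t$, then every $i\notin S_t$ has $\Psi_i^t\le\Psi^t-\eta_t$. In this case (16) gives $\Psi^{t+1}\le\Psi^t-\frac34\eta_t$. Otherwise, (16) gives $\Psi^{t+1}\le M\eta_t$, where $M=3+n/(2R)$.

The second case occurs infinitely often because $\sum_t\eta_t=\infty$. For large $t$ we have $M(\eta_{t-1}-\eta_t)\le\frac34\eta_t$, so $\Psi^t\le M\eta_{t-1}$ implies $\Psi^{t+1}\le M\eta_t$ in both cases. Thus $\Psi^t/\eta_t$ is bounded.

Dividing (16) by $\eta_t$ and using $\eta_{t+1}/\eta_t\to1$ now gives
$$
\mathbf 1\{i\in S_t\}-\frac14\le\frac{\Psi_i^t}{\eta_t}-\frac{\Psi_i^{t+1}}{\eta_{t+1}}+o(1)\qquad(t\to\infty).
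$$
Averaging over $t$ shows that each weight is wrong with upper frequency at most $1/4$. Every coordinate of $\frac1T\sum_{t=1}^Tw^t$ therefore has the sign of $w^*$ for all large $T$. ∎
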